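# Distributionally Robust Average-Reward Reinforcement Learning without a Simulator: The Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust policies are most needed when no trustworthy simulator exists, yet the sample complexity theory of distributionally robust (DR) average-reward reinforcement learning largely assumes one. We determine what can be learned from a single trajectory of the nominal system, with no resets and no coverage or support assumption. Suppose the nominal model has $S$ states, $A$ actions and minorization time at most $t$, and the uncertainty set is an $f_k$-divergence ball of radius $\delta$. We find the exact critical radius $\delta_c\asymp 1/t$. For $\delta\ge\delta_c$, no trajectory length suffices uniformly over such models. For $0<\delta<\delta_c$, the minimax sample complexity is $\widetilde\Theta(SAt\,\varepsilon^{-\kappa})$, with an explicit exponent $\kappa$ that varies continuously with the radius and diverges at $\delta_c$. For $\chi^2$ balls and large $t$, $\kappa\approx\max\{2,(1-\sqrt{2\delta t})^{-1}\}$. Thus, when $\delta\le 1/(8t)$, robust learning from one trajectory costs no more, up to logarithms, than non-robust learning with a simulator. We obtain the same conclusion for small KL balls.

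## 1 Introduction

Distributionally robust reinforcement learning (DR-RL) seeks a policy that performs well under every transition model near the one that generated the data [9, 15]. The average-reward criterion is the natural one for systems that run indefinitely, such as queues, inventories and power networks.

Chen, Wang and Si [3] gave finite-sample guarantees for DR average-reward MDPs (DR-AMDPs) under a stability assumption on the nominal model alone. Let $t$ bound its minorization time, which is equivalent to the mixing time up to constants, and let $\mathfrak p_\wedge$ be its smallest positive transition probability. For small KL and $f_k$ balls, they showed that $\widetilde O(SAt^2\mathfrak p_\wedge^{-1}\varepsilon^{-2})$ simulator calls suffice.

A system that runs indefinitely usually supplies one trajectory, and it cannot be placed in a state of the learner's choosing. Without robustness, states that no policy is likely to reach can be ignored. With robustness, the adversary may steer toward exactly those states. Existing online guarantees therefore depend on bounds on visitation ratios or transition probabilities [8, 12]. We ask whether nominal stability alone is enough, and at what cost.

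We answer this question for every $f_k$-divergence. Below an explicit critical radius, the minimax sample complexity is
$$\widetilde\Theta\big(SAt\,\varepsilon^{-\kappa}\big),\qquad \kappa=\max\Big\{2,\ \frac{k}{k-1},\ \kappa_0\Big\}.$$
Here $\kappa_0$ is the largest factor by which the adversary can slow a regeneration that nominally occurs with probability $1/t$ per step. Constants may depend on $k$ and $\kappa_0$, and the lower bound involving $\kappa_0$ uses $S\gtrsim\log^2(1/\varepsilon)$ states. For $k=2$ and large $t$ there are three regimes:

- If $\delta t\le 1/8$, the complexity is $SAt\,\varepsilon^{-2}$.
- If $1/8<\delta t<1/2$, the exponent of $1/\varepsilon$ is approximately $1/(1-\sqrt{2\delta t})$.
- If $\delta t>1/2$, uniform learning is impossible.

The result has three parts. First, we prove a dimension-free inequality between the nominal and adversarial stationary laws. Up to a logarithm it reads $\mu_Q(B)\lesssim\mu_P(B)^{1/\kappa}$, and it takes the place of a coverage assumption. Second, we give an algorithm whose error bound has no separate burn-in term. This is necessary here, because for $\kappa>2$ the terms that are usually of lower order determine the rate. Third, we construct matching hard instances.

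Section 2 discusses related work and Section 3 fixes the model. Section 4 presents the algorithm and the upper bound, Section 5 the lower bounds, and Section 6 concludes. Proofs are in the appendices.

## 2 Literature Review

**Table 1.** Sample complexity of finding an $\varepsilon$-optimal average-reward policy. Each robust result has its own restriction on the radius.

| Data | Uncertainty | Sample complexity | Origin |
|---|---|---|---|
| Simulator | None | $\widetilde\Theta(SAt\varepsilon^{-2})$ | [10, 16] |
| Simulator | KL, $f_k$ | $\widetilde O(SAt^2\mathfrak p_\wedge^{-1}\varepsilon^{-2})$ | [3] |
| Simulator | KL, $f_k$ | $\widetilde O(SA\,\mathrm{Span}(h^*)^2\mathfrak p_\wedge^{-2}\varepsilon^{-2})$ | [13] |
| Trajectory | KL, all transition probabilities $\ge\sqrt{8\delta}$ | $\widetilde O(A\delta^{-1}\varepsilon^{-2})$ | [12] |
| Trajectory | $f_k$ | $\widetilde\Theta(SAt\varepsilon^{-\kappa})$ | Theorems 4.4, 5.2 |
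| Trajectory | KL | $\widetilde O(SAt\varepsilon^{-2})$ | Corollary 4.5 |

**DR-AMDPs with a Simulator:** Our model and its parametrization come from [3]. Lu, Chen and Si [13] extend that work to weakly communicating models, and Yang, Chen and Chi [17] obtain minimax rates for total-variation balls. The exponent $\max\{2,k/(k-1)\}$ is already present in one-stage robust estimation, by work of Duchi and Namkoong [5].

**Online DR-RL:** In episodic problems, Lu et al. [14] show that support shift can prevent efficient learning, and He et al. [8] give bounds in terms of a supremal visitation ratio. The closest work is that of Latham and Moharrami [12], who treat KL-robust average reward on one trajectory. They require either that all transition probabilities be at least $\sqrt{8\delta}$, or known supports together with a Doeblin condition that reaches every state. Our assumption allows states to be arbitrarily hard to reach.

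**Related Techniques:** Rényi change-of-measure bounds for rare events appear in [1, 6]. We combine that idea with the classical splitting of a Doeblin chain. Restricting the span of optimistic values goes back to [2, 7], and optimism through a shifted distribution function appears in [11]. Doubling batches and counting their update patterns are due to Zhang, Chen, Lee and Du [19], whose analysis uses independence between the layers of a finite-horizon model. Stationary models lack that independence, and average-reward bounds such as [18] contain an $S^2A$ term. We avoid such a term by chaining [4] along optimal-stopping envelopes.

## 3 Preliminaries

### 3.1 Markov Decision Processes and Uniform Ergodicity

An MDP has finite spaces $\mathbf S,\mathbf A$ of sizes $S,A$, a known reward $r:\mathbf S\times\mathbf A\to[0,1]$, and an unknown nominal kernel $P=\{p_{s,a}\}$. Let $\Pi$ be the set of deterministic stationary policies, and let $P_\pi$ be the chain induced by $\pi\in\Pi$. We write $p[V]=\sum_sp(s)V(s)$ and $\mathrm{Span}(V)=\max V-\min V$.

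**Definition 3.1** ([3, 16]). The minorization time $t_{\mathrm{minorize}}(P_\pi)$ is the infimum of $m/\xi$ over integers $m\ge1$ and numbers $\xi\in(0,1]$ such that, for some distribution $\psi$, we have $P_\pi^m(s,\cdot)\ge\xi\psi$ for all $s$.

A finite infimum is attained, since only finitely many $m$ compete and the remaining constraints are closed.

### 3.2 Distributionally Robust Average-Reward MDPs

Fix $k>1$, and put $k^*=k/(k-1)$ and
$$f_k(x)=\frac{x^k-kx+k-1}{k(k-1)}.$$
The $\chi^2$ case is $f_2(x)=(x-1)^2/2$. The uncertainty set is $\mathcal P=\prod_{s,a}\mathcal P_{s,a}$, where
$$\mathcal P_{s,a}=\{q\ll p_{s,a}:\ p_{s,a}[f(q/p_{s,a})]\le\delta\},\qquad \Gamma_{s,a}(V)=\min_{q\in\mathcal P_{s,a}}q[V].$$
The main case is $f=f_k$. Our upper bounds allow any continuous convex $f\ge f_k$ on $[0,\infty)$ with $f(1)=0$. Every $q\in\mathcal P_{s,a}$ then satisfies
$$p_{s,a}\big[(q/p_{s,a})^k\big]\le M:=1+k(k-1)\delta .$$
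The robust gain and its optimum are
$$g^\pi(s)=\inf_{\mathbf Q\in\mathcal P^{\mathbb N}}\limsup_{T\to\infty}\frac1T\,E^\pi_{\mathbf Q,s}\sum_{i<T}r(X_i,\pi(X_i)),\qquad g^*(s)=\max_{\pi\in\Pi}g^\pi(s).$$

### 3.3 Learning from One Trajectory

The learner starts at a state $s_0$, chooses $N$ actions adaptively, and observes the resulting transitions of $P$. It then outputs $\widehat\pi\in\Pi$. It knows $r,f,\delta$ and $t$. The minimax risk is
$$\mathcal R_N=\inf_{\text{learners}}\ \sup\ E\big[g^*(s_0)-g^{\widehat\pi}(s_0)\big],$$
where the supremum is over initial states and MDPs of size $(S,A)$ that satisfy Assumption 1 below.

## 4 DR-AMDP: Algorithm and Sample Complexity Upper Bound

**Assumption 1.** For some $t\ge2$, we have $t_{\mathrm{minorize}}(P_\pi)\le t$ for all $\pi\in\Pi$.

**Assumption 2.** The radius satisfies $\displaystyle 0\le\delta<\delta_c:=\frac{(1-1/t)^{1-k}-1}{k(k-1)}$.

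The pair $(m,\psi)$ in Assumption 1 is unknown and may depend on $\pi$. Assumption 2 is in general not comparable with the radius condition of [3]. In particular, it allows multichain kernels in $\mathcal P$.

**Definition 4.1.** For $\lambda\ge1$ and $0<x<1$, let
$$\Phi_\lambda(x)=(1-x)^{1-k+k/\lambda}+\big(1-(1-x)^{1/\lambda}\big)^kx^{1-k}.$$
Let $\kappa_0\ge1$ solve $\Phi_{\kappa_0}(1/t)=M$, and set $\kappa=\max\{2,k^*,\kappa_0\}$.

The number $\Phi_\lambda(x)$ is the $k$th moment of the likelihood ratio that changes a survival probability from $1-x$ to $(1-x)^{1/\lambda}$. It increases strictly in $\lambda$ from $1$ to $(1-x)^{1-k}$. Hence $\kappa_0$ exists exactly when Assumption 2 holds. For $k=2$,
$$\delta_c=\frac1{2(t-1)},\qquad \kappa_0=\frac{\log(1-1/t)}{\log\big(1-(1-\sqrt{2\delta(t-1)})/t\big)},$$
and
$$\kappa=2\iff\delta\le\frac{1}{2t\,(1+\sqrt{1-1/t})^2}.\tag{4.1}$$
The last condition holds whenever $\delta\le1/(8t)$.

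Put $\tau=\lceil t\rceil$. The next result limits how much probability the adversary can move to places that the learner rarely sees.

**Proposition 4.2.** *Suppose Assumptions 1 and 2 hold. Let $\pi\in\Pi$ and $Q\in\mathcal P$. Let $E_P$ and $E_Q$ denote expectations for the chains $P_\pi$ and $Q_\pi$, each started from one of its stationary laws. If $F=F(X_0,\dots,X_{\tau-1})\in[0,1]$ and $E_P[F^\kappa]\le y$ for some $y\in(0,1]$, then*
$$E_Q[F]\le16\big(2\kappa+\log(e/y)\big)\,y^{1/\kappa}.$$

**Proposition 4.3.** *Suppose Assumptions 1 and 2 hold, and put $H=(5\kappa)^{k^*}t$. Every robust discounted value function of a policy in $\Pi$ has span at most $H$. Each $g^\pi$ is constant and is attained, from every initial state, by a single kernel $Q\in\mathcal P$. Moreover, some $h^*:\mathbf S\to[0,H]$ satisfies*
$$g^*+h^*(s)=\max_a\{r(s,a)+\Gamma_{s,a}(h^*)\}.$$

Both propositions are proved in Appendix B.

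### 4.1 Testing a Target Gain

For $N\ge3$, set
$$\iota=\log N,\quad J=\lceil\log_2(HN)\rceil,\quad \tau_0=\lceil t(1+\iota)\rceil,\quad K=\Big\lfloor\frac{N}{(\tau_0+\tau)\lceil\log_2N\rceil}\Big\rfloor .$$

The recorded transitions from each pair $(s,a)$ are divided into consecutive, disjoint batches of sizes $1,2,4,\dots$. The *active batch* of a pair is the last one completed before the current episode.

For $V:\mathbf S\to[0,1]$, the number $\Gamma_{s,a}(V)$ depends only on the survival function $G(y)=p_{s,a}(V>y)$ on $[0,1)$, and it is monotone in $G$ (Lemma C.1). We denote it by $\Gamma[G]$. Define
$$d(x,y)=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2,\qquad U_n(x)=\max\{y\in[0,1]:d(x,y)\le5\iota/n\}.$$
If the active batch of $(s,a)$ has size $n$ and empirical law $\widehat p$, let
$$\overline\Gamma_{s,a}(V)=\Gamma\big[y\mapsto U_n(\widehat p(V>y))\big].$$
If there is no active batch, let $\overline\Gamma_{s,a}(V)=1$. For a target gain $g\in[0,1]$, define the monotone operator
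$$\mathcal T_{s,a}V=\frac{r(s,a)-g}{H}+\overline\Gamma_{s,a}(V).$$
Write $\lceil\cdot\rceil_j$ and $\lfloor\cdot\rfloor_j$ for rounding up and down to multiples of $2^{-j}$.

> **Algorithm 1: Test$(g)$**
>
> Start with no recorded data and $V\equiv1$. For episodes $l=1,\dots,K$:
>
> 1. Repeat $V(s)\leftarrow\min\{V(s),\lceil\max_a\mathcal T_{s,a}V\rceil_J\}$ over the states until nothing changes. If a coordinate becomes negative, stop and **reject**.
> 2. Choose $\pi_l(s)\in\arg\max_a\mathcal T_{s,a}V$.
> 3. Follow $\pi_l$ for $\tau_0$ steps without recording. Follow it for $\tau$ more steps and record these transitions.
>
> **Accept**, and return $\pi_l$ for a uniformly random $l\in\{1,\dots,K\}$.

### 4.2 Learning by Bisection

> **Algorithm 2: Single-Trajectory DR-AMDP**
>
> Start with the interval $[0,1]$ and an arbitrary $\widehat\pi$. Repeat $\lceil\log_2N\rceil$ times:
>
> 1. Run Test$(g)$ at the midpoint $g$, continuing the trajectory.
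> 2. On acceptance, keep the upper half and replace $\widehat\pi$ by the returned policy. On rejection, keep the lower half.
>
> **Return** $\widehat\pi$ and the left endpoint $\widehat g$. (If $K=0$, return any policy and $\widehat g=0$.)

The algorithm uses at most $N$ transitions. It solves polynomially many one-step robust problems, each on at most $S+1$ atoms.

**Theorem 4.4.** *Suppose Assumptions 1 and 2 hold. For every $N\ge3$ and every initial state, Algorithm 2 satisfies*
$$E\big[g^*-g^{\widehat\pi}\big]+E\,|\widehat g-g^*|\le C\,(\log N)^7\Big(\frac{SAt}{N}\Big)^{1/\kappa},$$
*where $C$ depends only on $k$ and $\kappa$.*

**Corollary 4.5.** *Suppose Assumption 1 holds and the uncertainty sets are KL balls of radius $\delta\le\min\{\mathfrak p_\wedge/3,\ 1/(16t)\}$. Then expected errors of at most $C(\log N)^7\sqrt{SAt/N}$ are attainable, where $C$ is an absolute constant.*

For $\chi^2$ balls satisfying (4.1), and for the KL balls of Corollary 4.5, the sample complexity is $\widetilde O(SAt\varepsilon^{-2})$. This is smaller than the bound of [3] by a factor $t/\mathfrak p_\wedge$, and it needs no simulator. Under the full-support assumption of [12], the corollary applies with $t=\max\{2,1/(S\sqrt{8\delta})\}$. It then improves their policy-learning bound from $\widetilde O(A\delta^{-1}\varepsilon^{-2})$ to $\widetilde O(A\delta^{-1/2}\varepsilon^{-2})$.

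**Sketched Proof of Theorem 4.4.** By optimism, a target $g\le g^*$ is rarely rejected. For the analysis, we assign each pair a squared error level $b(s,a)$, which is inversely proportional to its batch size. Let $Z_l$ be the sum of these levels along the recorded part of episode $l$, truncated at $1$.

The shortfall $g-g^{\pi_l}$ is controlled by the expectation of $Z_l^{1/\kappa}$ under the worst-case kernel. Proposition 4.2 bounds this by the $1/\kappa$ power of the nominal expectation of $Z_l$. It remains to show that $E\sum_lZ_l=\widetilde O(SA)$, although $V$ depends on the data.

Since $V$ only decreases, its entire history at resolution $2^{-j}$ can be described by $\widetilde O(2^jS)$ bits. From that description we construct an approximately superharmonic approximation of $V$. Its remainder has total variance $\widetilde O(2^{-j})$ over an episode. The two powers of $2$ cancel at every scale. Appendices C and D give the details.

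## 5 Hard MDP Family and Lower Bounds

In this section $f=f_k$.

**Definition 5.1 (Corridor family).** There are corridor states $0,\dots,I$ with reward $1$, and $S'=S-I-1$ test states $y_1,\dots,y_{S'}$ with reward $0$. The initial state is $0$. The parameters are $\alpha\in(0,1]$, $\omega\in(0,1/t]$, $\Delta\in(0,1/2]$ and a hidden vector $\theta\in\mathbf A^{S'}$.

- At a corridor state, every action resets the chain to $0$ with probability $1/t$.
- If no reset occurs at $i<I$, the chain advances to $i+1$ with probability $\alpha$ and otherwise stays.
- If no reset occurs at $I$, the chain moves to a uniformly random test state with probability $\omega$ and otherwise stays.
- At $y_i$, action $\theta_i$ resets with probability $(1+\Delta)/t$, and every other action resets with probability $1/t$. Otherwise the chain stays.

Every row puts mass at least $1/t$ on state $0$, so Assumption 1 holds. The learner can test actions only after crossing the corridor without a reset. The adversary makes this crossing much more likely.

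**Theorem 5.2.** *Let $S,A,t\ge2$.*

*(a) Suppose $\delta<\delta_c$ and $x:=SAt/N\le1$. There is $c>0$, depending only on $k$ and $\kappa$, such that*
$$\mathcal R_N\ge c\max\big\{x^{1/2},\ (\delta t)^{1/k}x^{1/k^*}\big\}.$$
*If $S\ge8\log^2(e/x)$, then also $\mathcal R_N\ge c\,x^{1/\kappa_0}$.*

*(b) If $\delta\ge\delta_c$, then $\mathcal R_N\ge1/4$ for every $N$.*

The proof is in Appendix E. The instances that give $x^{1/\kappa_0}$ have $\mathfrak p_\wedge\ge1/(2tS)$ and need only $O(\log^2N)$ states. Therefore the exponent $\kappa_0$ cannot be lowered by allowing polynomial factors in $S,A,t$ and $1/\mathfrak p_\wedge$.

**Remark 5.3.** For $k\ge2$, the slow rate is caused by the absence of a simulator. Suppose one has $n$ simulator draws per pair. A union bound over subsets in (A.4), together with (A.3) and (C.3), bounds the plug-in error of $\Gamma_{s,a}(V)$ by $\widetilde O(\mathrm{Span}(V)\sqrt{S/n})$ for all $V$. By Proposition 4.3, the discounted reduction of [3] then has error $\widetilde O(t\sqrt{S^2A/N})$ for every $\delta<\delta_c$.

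## 6 Conclusion and Future Work

Nominal stability suffices for robust learning from one trajectory exactly when $\delta<\delta_c$. In that range we have determined the dependence on $S,A,t$ and $\varepsilon$ up to logarithms. For $k\ge2$, the $N^{-1/2}$ rate survives exactly when the adversary can slow regeneration by a factor of at most two.

Our algorithm uses a known bound $t$, and its guarantee is in expectation. We have not optimized the logarithms or the growth of the constants as $\delta\uparrow\delta_c$. Adaptation to unknown $t$, and the exact KL exponent at larger radii under a support condition, are left for future work.

---

# Appendices

## A Notation and Basic Properties

Positive constants $C,c$ depend only on $k$ and $\kappa$ and may change from line to line. Assumptions 1 and 2 are in force except in the proof of Theorem 5.2(b).

We have $M\le(1-1/t)^{1-k}$ and $(1-1/t)^t\ge1/4$. By convexity of $m\mapsto M^m$,
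$$M^t\le4^{k-1},\qquad M^m-1\le(4^{k-1}-1)\frac mt\quad(0\le m\le t),\qquad\delta\le \frac Ct.\tag{A.1}$$
Comparing growth near $1$ and at infinity gives, for $x\ge0$,
$$(\sqrt x-1)^2\le Cf_k(x),\qquad|x-1|\le C\big(f_k(x)^{1/2}+f_k(x)^{1/\min(k,2)}\big).\tag{A.2}$$

The function $\sqrt d$ is the Euclidean distance between points $(\sqrt x,\sqrt{1-x})$ of a quarter circle. It is therefore a metric, and $U_n$ is nondecreasing. Also,
$$|x-y|\le2\sqrt{\min(x,1-x)\,d(x,y)}+d(x,y).\tag{A.3}$$
Since $d$ is at most the binary KL divergence, Chernoff's bound gives, for an $n$-sample empirical law and a fixed set $B$,
$$\Pr\big(n\,d(\widehat p(B),p(B))>z\big)\le2e^{-z}.\tag{A.4}$$

**Lemma A.1.** *Let $\mathcal X$ index independent batches. For each deterministic object $D$, let $z_x(D)\ge0$ depend only on batch $x$ and satisfy $\Pr(z_x(D)>z)\le2e^{-z}$. Let $\mathcal D$ be a finite deterministic family of lists of objects, each of length at most $n_0$. Then*
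$$E\max_{\mathbf D\in\mathcal D}\sum_{x\in\mathcal X}\max_{D\in\mathbf D}z_x(D)\le2\log|\mathcal D|+2|\mathcal X|\log(3n_0).$$

*Proof.* The tail bound gives $Ee^{z_x(D)/2}\le3$. For a fixed list, independence gives $E\exp(\frac12\sum_x\max_Dz_x(D))\le(3n_0)^{|\mathcal X|}$. Sum over the lists and apply Jensen's inequality. ∎

## B Stability of the Uncertainty Set

The first lemma shows that one-step regeneration is the worst case.

**Lemma B.1.** *The function $x\mapsto x^{-1}\log\Phi_\kappa(x)$ is nondecreasing on $(0,1)$.*

*Proof.* Put $\beta=k-1-k/\kappa$, which is nonnegative because $\kappa\ge k^*$. Put $\lambda=-\log(1-x)$. Write $\Phi_\kappa=a+b$, where $a=e^{\beta\lambda}\ge1$ and $b=x\phi(x)^k\le x$, with
$$\phi(x)=\frac{1-(1-x)^{1/\kappa}}x=\frac1\kappa\int_0^1(1-ux)^{1/\kappa-1}du .$$
As a mixture of log-convex functions, $\phi$ is log-convex. Thus $k(\log\phi)'(x)\ge k(\log\phi)'(0)=(\beta+1)/2$, and
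$$x\Phi_\kappa'\ge\frac{\beta ax}{1-x}+b+\frac{(\beta+1)xb}2 .$$
The inequality $(1+y)\log(1+y)\le y+y^2/2$, applied with $y=b/a$, gives
$$\Phi_\kappa\log\Phi_\kappa\le(a+b)\beta\lambda+b+xb/2 .$$
Subtracting, and using $a\ge1$ and $b\le x$, we obtain
$$x\Phi_\kappa'-\Phi_\kappa\log\Phi_\kappa\ge\beta\Big[\frac x{1-x}-\lambda-x\Big(\lambda-\frac x2\Big)\Big]=\beta\sum_{j\ge3}\Big(1-\frac1j-\frac1{j-1}\Big)x^j\ge0.\qquad∎$$

Fix $\pi$ and $Q\in\mathcal P$. By Assumption 1, there are an integer $m\le t$ and a distribution $\psi$ such that, with $\xi=m/t$,
$$P_\pi^m(s,\cdot)=\xi\psi+P_1(s,\cdot),\qquad P_1\ge0 .$$
Let $L(s,s')=Q_\pi^m(s,s')/P_\pi^m(s,s')$ on the support of $P_\pi^m$. Split $Q_\pi^m=Q_0+Q_1$, where
$$Q_0(s,s')=\xi\psi(s')L(s,s'),\qquad Q_1(s,s')=P_1(s,s')L(s,s').$$

**Lemma B.2.** *For every $W\ge0$, pointwise,*
$$Q_1W\le(P_1W^\kappa)^{1/\kappa},\qquad Q_0W\le4\xi\,\psi[W^{k^*}]^{1/k^*}.$$

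*Proof.* Fix a row $s$ and suppress it. By successive conditioning, the likelihood ratio of an $m$-step path has $k$th moment at most $M^m$. Since $L$ is a conditional expectation of that ratio, $P_\pi^m[L^k]\le M^m$.

The first claim is trivial if $\xi=1$. Otherwise put
$$w=1-\xi,\qquad z_*=w^{1/\kappa},\qquad \varphi(z)=z^kw^{1-k}+(1-z)^k\xi^{1-k}.$$
By Lemma B.1, $M^m\le\Phi_\kappa(1/t)^m\le\Phi_\kappa(\xi)=\varphi(z_*)$. Let $z=P_1[L]$. Jensen's inequality on each of the two parts of the row gives
$$\varphi(z)\le P_1[L^k]+(1-z)^k\xi^{1-k}\le\varphi(z_*).$$
Since $\varphi$ increases strictly on $[w,1]$ and $z_*\ge w$, we have $z\le z_*$. It follows that $P_1[L^k]\le z_*^kw^{1-k}$.

Let $\kappa'=\kappa/(\kappa-1)\in(1,k]$. Interpolating between the first and $k$th moments gives
$$P_1[L^{\kappa'}]\le z_*^{\kappa'}w^{1-\kappa'}=1 .$$
Hölder's inequality proves the first claim.

For the second claim, $\xi\psi[f_k(L)]\le(M^m-1)/(k(k-1))$. By (A.1), the number $y=\psi[L^k]^{1/k}\ge\psi[L]$ satisfies
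$$y^k-ky\le4^{k-1}-k\le4^k-4k .$$
Hence $y\le4$, and Hölder's inequality applies again. ∎

**Proof of Proposition 4.2.** Let $\mu_P,\mu_Q$ be the stationary laws, and put $W(s)=(E_{P,s}F^\kappa)^{1/\kappa}$. Since $\tau-1\le t$ and $\kappa\ge k^*$, Hölder's inequality on paths and (A.1) give $E_{Q,s}F\le4W(s)$.

Lemma B.2 gives $Q_1\mathbf 1\le(1-\xi)^{1/\kappa}<1$. Stationarity therefore yields
$$\mu_P=\xi\psi\sum_{j\ge0}P_1^j,\qquad\mu_Q=\mu_QQ_0\sum_{j\ge0}Q_1^j .$$
Put $a_j=\psi P_1^jW^\kappa$. Then $a_j\le e^{-\xi j}$ and $\xi\sum_ja_j\le y$. Iterating Lemma B.2 gives $Q_1^jW\le(P_1^jW^\kappa)^{1/\kappa}$, so
$$\mu_Q[W]\le4\xi\sum_ja_j^{1/\kappa}.$$
Let $j_0=\lceil\xi^{-1}\log(1/y)\rceil$. By Hölder's inequality,
$$\xi\sum_{j<j_0}a_j^{1/\kappa}\le(\xi j_0)^{1-1/\kappa}y^{1/\kappa}\le\log(e/y)\,y^{1/\kappa}.$$
The remaining terms satisfy $\xi\sum_{j\ge j_0}a_j^{1/\kappa}\le\xi y^{1/\kappa}/(1-e^{-\xi/\kappa})\le2\kappa y^{1/\kappa}$. ∎

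**Proof of Proposition 4.3.** For $\gamma<1$, let $V$ solve $V(s)=r(s,\pi(s))+\gamma\Gamma_{s,\pi(s)}(V)$, and let $Q$ attain the minima. Since $0\le V\le1/(1-\gamma)$ and $P\in\mathcal P$,
$$Q_\pi V-1\le V\le P_\pi V+1 .$$
For $Y=\max V-V$, this gives $P_\pi^mY-m\le Y\le Q_\pi^mY+m$. At a state where $Y=0$, the left inequality gives $\psi[Y]\le t$. With $y=\max Y$, the right inequality and Lemma B.2 give
$$y\le\xi t+(1-\xi/\kappa)y+4\xi\,y^{1/k}t^{1/k^*}.$$
If $y\ge t$, then $y/\kappa\le5y^{1/k}t^{1/k^*}$. In either case $\mathrm{Span}(V)=y\le H$. The optimal discounted value is the value of its greedy policy, so it obeys the same bound.

Take subsequential limits of $(1-\gamma)\min V$ and $V-\min V$ as $\gamma\uparrow1$. They give constant-gain solutions of the policy and optimality equations, with biases in $[0,H]$.

Telescoping the policy equation shows that every adversary yields at least its constant, and that the minimizing kernel yields equality. That constant is therefore $g^\pi$. Telescoping the optimality equation shows that its constant is at least every $g^\pi$, with equality for a greedy policy. ∎

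## C Properties of the Bellman Operator

Fix a pair $(s,a)$ and drop it from the notation. Let $V:\mathbf S\to[0,1]$ and $G(y)=p(V>y)$. Unmarked integrals are over $[0,1]$.

**Lemma C.1.** *Let $\mathcal L$ be the set of nondecreasing functions $L\ge0$ on $(0,1)$ with $\int L=1$ and $\int f(L)\le\delta$. Then*
$$\Gamma(V)=\Gamma[G]:=\inf_{L\in\mathcal L}\int_0^1\!\int_0^{G(y)}L(x)\,dx\,dy .$$

*Proof.* Represent the states by intervals of lengths $p(s)$, arranged in decreasing order of $V$. The double integral is then $\int VL$. Averaging $L$ over each interval preserves this value and, by Jensen's inequality, produces a feasible $q$. Conversely, the increasing rearrangement of a feasible $q/p$ lies in $\mathcal L$ and does not increase the value. ∎

**Lemma C.2.** *We have*
$$0\le p[V]-\Gamma(V)\le C\big(\sqrt{\mathrm{Var}_p(V)/t}+1/t\big).\tag{C.1}$$
*Suppose the active batch has size $n\le N$ and survival function $\widehat G(y)=\widehat p(V>y)$. If $b\ge\max\{\int d(G,\widehat G),\ 5\iota^3/n\}$, then*
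$$|\overline\Gamma(V)-\Gamma(V)|\le|\widehat p[V]-p[V]|+C\Big(\sqrt{b\,\mathrm{Var}_p(V)}+b+\frac{(tb)^{1/\kappa}}t\Big).\tag{C.2}$$

*Proof.* For a feasible likelihood ratio $L$, we have $|L-1|\le2|\sqrt L-1|+(\sqrt L-1)^2$. Apply this to $p[(L-1)(V-p[V])]$. Cauchy–Schwarz, (A.1) and (A.2) then give (C.1).

If $L\in\mathcal L$, monotonicity gives $f_k(L(x))\le\delta/\min(x,1-x)$. By (A.2),
$$|L(x)-1|\le C\sum_{\rho}\delta^\rho\big(x^{-\rho}+(1-x)^{-\rho}\big),\qquad\rho\in\{1/2,\ 1/\min(k,2)\}.$$
Since $0<2(1-\rho)\le1$, we have $|\int_u^{u'}x^{-\rho}dx|\le C|\sqrt u-\sqrt{u'}|^{2(1-\rho)}\le Cd(u,u')^{1-\rho}$. The same final bound holds for $(1-x)^{-\rho}$. Lemma C.1 and Jensen's inequality now give, for any survival function $G'$,
$$\Big|\Gamma[G']-\Gamma[G]-\int(G'-G)\Big|\le C\sum_\rho\delta^\rho\Big(\int d(G,G')\Big)^{1-\rho}.\tag{C.3}$$
Take $G'=U_n\circ\widehat G$. Then $\int d(G,G')\le4b$. Since $\delta\le C/t$ and $1/\kappa\le1-\rho\le1$, the right side of (C.3) is at most $C(b+(tb)^{1/\kappa}/t)$.

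Next, $\int(\widehat G-G)=\widehat p[V]-p[V]$. Chebyshev's inequality gives $\min(G,1-G)(y)\le\mathrm{Var}_p(V)/(y-p[V])^2$. Splitting the integral at $|y-p[V]|=n^{-1/2}$, we obtain
$$\int\sqrt{\min(\widehat G,1-\widehat G)}\le\sqrt b+\int\sqrt{\min(G,1-G)}\le\sqrt b+2n^{-1/2}+\iota\sqrt{\mathrm{Var}_p(V)} .$$
By (A.3), $\int|G'-\widehat G|\le C(\sqrt{b\,\mathrm{Var}_p(V)}+b)$. This proves (C.2). ∎

## D Sample Complexity Analysis

We may assume $N\ge SAt$ and $K\ge1$, since otherwise Theorem 4.4 is trivial. Then $J\le C\iota$.

In D.1–D.3 we analyze one call of Test$(g)$, conditionally on everything before it. Draw all batches of size at most $N$ in advance, and let the recorded transitions read from them in order. These batches are independent. Index them by $x\in\mathcal X$, with sizes $n_x$ and empirical laws $\widehat p_x$. We have $|\mathcal X|\le SA(1+\log_2N)$.

Define a *cap* $u(s)$, initially $1$. Whenever an active batch at $s$ changes, reset $u(s)$ to the value of $V(s)$ before planning. After planning,
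$$V\le u,\qquad\min\{u(s),\max_a\mathcal T_{s,a}V\}\le V(s)\le\mathcal T_{s,\pi(s)}V+2^{-J},\tag{D.1}$$
where $\pi$ is the greedy policy. The last inequality follows from the stopping rule. For the middle one, suppose $V(s)<u(s)$. Then the last change to $V(s)$ used the current operators at $s$, applied to a function that is at least $V$, and monotonicity applies.

All objects constructed below are used only in the analysis and may depend on $P$.

### D.1 Multiscale Envelopes

Let $b:\mathbf S\times\mathbf A\to(0,\infty)$. Put
$$\eta=\frac1{48(J+1)},\qquad\gamma=1-2^{-J},\qquad \chi(s,a)=\frac{C_1}\eta\Big(b(s,a)+\frac1t\Big),$$
where $C_1\ge1$ is fixed below. Define
$$\mathcal E_j^{s,a}(D)=-\frac1{\eta2^j}\log p_{s,a}\big[e^{-\eta2^j\gamma D}\big].$$
This map is $\gamma$-Lipschitz in the supremum norm, and $\mathcal E_j^{s,a}(D)\ge\gamma\min D$.

Set $W_0=0$. For $j=1,\dots,J$, define $W_j$ and $D_j=W_j-W_{j-1}$ by
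$$\Sigma_j(s,a)=\sum_{i\le j}\mathcal E_i^{s,a}(D_i),\qquad B_j(s)=\min\Big\{u(s),\ \max_a[\Sigma_j(s,a)-\chi(s,a)]\Big\},$$
$$W_j(s)=\text{the projection of }B_j(s)\text{ onto }\big[\lfloor V(s)\rfloor_j,\ \lfloor V(s)\rfloor_j+2^{-j}\big].$$
Given the earlier functions, this is a fixed-point equation for a $\gamma$-contraction. Its solution $W_j$ exists and is unique. We will use two facts:

- $W_1,\dots,W_j$ are determined by $u$, $b$ and $\lfloor V\rfloor_j$.
- $|W_j-V|\le2^{-j}$, and hence $|D_j|\le3\cdot2^{-j}$.

Put $v_j(s,a)=2^j\mathrm{Var}_{p_{s,a}}(D_j)$ and $v=\sum_jv_j$. A centered variable with $|Y|\le1$ satisfies $\frac14EY^2\le\log Ee^{-Y}\le EY^2$. Consequently,
$$\frac\eta8v_j\le\gamma\,p_{s,a}[D_j]-\mathcal E_j^{s,a}(D_j)\le\eta v_j .\tag{D.2}$$

For a batch $x$ with true law $p$, and a function $D$ with $|D|\le3\cdot2^{-j}$, let $z_{x,j}(D)$ be the least $z\ge0$ such that
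$$|\widehat p_x[D]-p[D]|\le\sqrt{2\mathrm{Var}_p(D)z/n_x}+2^{1-j}z/n_x .$$
We always have $z_{x,j}(D)\le3n_x$. For deterministic $D$, Bernstein's inequality gives $\Pr(z_{x,j}(D)>z)\le2e^{-z}$. Define
$$Y_x=\sum_{j=1}^J2^{-j}z_{x,j}(D_j)+n_x\int_0^1d\big(\widehat p_x(V>y),p(V>y)\big)\,dy\ \le\ 5N .$$
Call $b$ *valid* if $b=1$ at pairs without an active batch, and $n_xb(s,a)\ge\max\{Y_x,5\iota^3\}$ at each pair with an active batch $x$.

**Lemma D.1.** *For a sufficiently large constant $C_1$, the following holds. If (D.1) holds and $b$ is valid, then at every pair*
$$|\overline\Gamma_{s,a}(V)-\Gamma_{s,a}(V)|\le\mathrm{err}(s,a):=C\Big(\sqrt{vb}+b+\frac{(tb)^{1/\kappa}}t\Big).\tag{D.3}$$
*Moreover, there is $\Psi:\mathbf S\to[0,24]$ such that, for $a=\pi(s)$,*
$$v(s,a)\le p_{s,a}[\Psi]-\Psi(s)+C\iota^2\big(b(s,a)+1/t\big).\tag{D.4}$$

*Proof.* **Step 1: the one-step error.** Write $p=p_{s,a}$. We have $|V-\sum_jD_j|\le2^{-J}$. Cauchy–Schwarz gives
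$$\sqrt{\mathrm{Var}_p(V)}\le2^{-J}+\sqrt v .$$
At a pair with an active batch $x$, validity and Cauchy–Schwarz give
$$|\widehat p_x[V]-p[V]|\le2^{1-J}+\sqrt{2vb}+2b .$$
Since $2^{-J}\le1/N\le b$, (C.2) implies (D.3). Without an active batch, (D.3) holds because $b=1$.

The constant in (D.3) does not depend on $C_1$. Combining (D.3) with (C.1) gives
$$|\mathcal T_{s,a}V-p[V]|\le C\big(\sqrt{v(b+1/t)}+b+1/t\big).$$
By the arithmetic–geometric mean inequality, we can fix $C_1$ so that
$$|\mathcal T_{s,a}V-p[V]|+2^{-J}\le\eta v/8+\chi .\tag{D.5}$$

**Step 2: $B_j\le W_j\le V$ for every $j\ge1$.** By (D.2) and (D.5),
$$\Sigma_J-\chi\le p[V]+2^{-J}-\eta v/8-\chi\le\mathcal T_{s,a}V .$$
Hence $B_J\le V$ by (D.1).

Suppose $B_j\le V$. Then $W_j=\max\{\lfloor V\rfloor_j,B_j\}$, which proves the claim at level $j$. For $j\ge2$, we next show that $D_j\ge0$. Otherwise, let $s$ attain $\min D_j=y<0$. Then
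$$W_{j-1}(s)>W_j(s)\ge\lfloor V(s)\rfloor_{j-1},$$
so the definition of the projection gives $W_{j-1}(s)\le B_{j-1}(s)$. Since $\Sigma_j\ge\Sigma_{j-1}+\gamma y$,
$$W_j(s)\ge B_j(s)\ge B_{j-1}(s)+\gamma y\ge W_{j-1}(s)+\gamma y .$$
This says $y\ge\gamma y$, a contradiction. Therefore $D_j\ge0$, so $\Sigma_j\ge\Sigma_{j-1}$ and $B_{j-1}\le B_j\le V$. Downward induction completes the step.

**Step 3: the variance.** For $0\le j\le J$, let $R_j=V-W_j\in[0,2^{-j}]$. Take $a=\pi(s)$. By (D.1) and (D.5),
$$V(s)\le p[V]+\eta v+\chi .$$
If $j\ge1$ and $R_j(s)>0$, then $B_j(s)<u(s)$. In that case (D.2) gives
$$W_j(s)\ge\Sigma_j(s,a)-\chi\ge p[W_j]-\eta v-2\chi .$$
Thus, in all cases, $R_j(s)\le p[R_j]+2\eta v+3\chi$. Both $R_j(s)$ and $p[R_j]$ lie in $[0,2^{-j}]$, so
$$2^j\mathrm{Var}_p(R_j)\le2^j\big(p[R_j^2]-R_j(s)^2\big)+4\eta v+6\chi .$$
Since $D_j=R_{j-1}-R_j$, we have $v\le6\sum_{j=0}^J2^j\mathrm{Var}_p(R_j)$. Put $\Psi=12\sum_{j=0}^J2^jR_j^2\in[0,24]$. Our choice of $\eta$ gives
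$$v\le\tfrac12\big(p[\Psi]-\Psi(s)\big)+\tfrac12v+36(J+1)\chi ,$$
which is (D.4). ∎

### D.2 Valid Error Levels

Give each batch a weight $\zeta_x$, initially $5\iota^3$. Let $b(s,a)=\zeta_x/n_x$ when $x$ is active at $(s,a)$, and let $b(s,a)=1$ when no batch is active there.

After each planning step that does not reject, construct the envelopes. If some active batch has $\zeta_x<Y_x$, double the first such weight in a fixed order and construct the envelopes again. Continue until $b$ is valid. Since $Y_x\le5N$, each weight doubles at most $C\iota$ times during the entire test. The resulting $b$ and $v$ are determined by the history before the episode.

**Lemma D.2.** *The final weights satisfy $E\sum_x\zeta_x\le CSA\iota^4$.*

*Proof.* Call each construction of the envelopes a *stage*. There are at most $N^C$ stages. By considering the last doubling of $\zeta_x$, we get
$$\zeta_x\le5\iota^3+2\max_{\text{stages}}Y_x .\tag{D.6}$$

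Form a record that lists, in order, every batch activation, every cap reset with its new value, and every doubling. Each entry includes its episode number, and a last entry gives the number of episodes played. There are at most $CSA\iota^2$ entries, each from an alphabet of size at most $N^C$. Hence there are at most $\exp(CSA\iota^3)$ records. A record determines $u$ and $b$ at every stage.

Fix $j$. Since $V$ decreases, the history of $\lfloor V\rfloor_j$ is determined by the episode, if any, at which each coordinate falls below each of $2^j$ thresholds. There are at most $\exp(C2^jS\iota)$ such histories.

The record and this history determine the list of functions $D_j$ over all stages. That list therefore belongs to a deterministic family of at most $\exp(C2^jSA\iota^3)$ lists. Lemma A.1 gives
$$E\sum_x\max_{\text{stages}}z_{x,j}(D_j)\le C2^jSA\iota^3 .$$
Multiplying by $2^{-j}$ and summing over $j\le J$ gives at most $CSA\iota^4$.

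For fixed $y$, the decreasing list of sets $\{V>y\}$ over the episodes has at most $\exp(CS\iota)$ possibilities. By (A.4) and Lemma A.1,
$$E\sum_x\max_{\text{stages}}\,n_x\,d\big(\widehat p_x(V>y),p(V>y)\big)\le CSA\iota^2 .$$
Integrate over $y$ and substitute both bounds into (D.6). ∎

### D.3 The Shortfall of an Episode

For a played episode $l$ with recorded states $X_0,\dots,X_{\tau-1}$, put
$$Z_l=\min\Big\{1,\sum_{i<\tau}b(X_i,\pi_l(X_i))\Big\}.$$
Put $Z_l=0$ if the episode is not played. Let $\mathcal F_l$ be the history before episode $l$.

**Lemma D.3.** *Every played episode satisfies*
$$g-g^{\pi_l}\le C\iota^{5/2}\big(E[Z_l\mid\mathcal F_l]+1/N\big)^{1/\kappa}.$$

*Proof.* Condition on $\mathcal F_l$, write $\pi=\pi_l$, and suppress the action $\pi(s)$. Regard $Z=Z_l$ as a function of a path. Let $Q$ attain $g^\pi$, and let $E_P,E_Q$ be as in Proposition 4.2. For $h=HV$, (D.1) and (D.3) give
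$$g-r(s)+h(s)-Q_\pi h(s)\le H\,\mathrm{err}(s)+1/N .\tag{D.7}$$

Let $\sigma_0$ be the first $i<\tau$ with $\sum_{i'\le i}b(X_{i'})>1$, or $\tau$ if there is none. By (D.4) and optional stopping, every stopping time $\rho$ satisfies
$$E_P\Big[\sum_{\rho\le i<\sigma_0}v(X_i)\ \Big|\ X_0,\dots,X_\rho\Big]\le\Lambda_0:=C\iota^2 .$$
Take $\rho$ to be the first time at which the running sum of $v$ exceeds $2j\Lambda_0$. By Markov's inequality, the sum before $\sigma_0$ then exceeds $2(j+1)\Lambda_0$ with conditional probability at most $1/2$. With $\Lambda=2\Lambda_0\lceil\log_2N\rceil\le C\iota^3$, it follows that
$$\Pr{}_P\Big(\sum_{i<\sigma_0}v(X_i)>\Lambda\Big)\le1/N .\tag{D.8}$$

Let $\sigma$ be the minimum of $\sigma_0$ and the first $i$ with $\sum_{i'\le i}v(X_{i'})>\Lambda$. Before $\sigma$, the sum of $b$ is at most $Z$ and the sum of $v$ is at most $\Lambda$. Cauchy–Schwarz and Hölder's inequality give
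$$\sum_{i<\sigma}\mathrm{err}(X_i)\le C\big(\sqrt{\Lambda Z}+Z+Z^{1/\kappa}\big)\le C\sqrt\Lambda\,Z^{1/\kappa}.$$

By stationarity,
$$\tau(g-g^\pi)=E_Q\sum_{i<\tau}\big(g-r(X_i)+h(X_i)-h(X_{i+1})\big).$$
The event $\{i<\sigma\}$ is determined by $X_0,\dots,X_i$, so (D.7) applies to the terms before $\sigma$. The remaining terms sum to at most $(\tau+H)\mathbf 1\{\sigma<\tau\}$. Since $H\le C\tau$,
$$g-g^\pi\le C\sqrt\Lambda\,E_Q[F]+1/N,\qquad F=\max\{Z^{1/\kappa},\mathbf 1\{\sigma<\tau\}\}.$$
We have $F^\kappa\le Z+\mathbf 1\{Z<1,\sigma<\tau\}$. By (D.8), $E_P[F^\kappa]\le E_P[Z]+1/N$. Proposition 4.2 now gives
$$g-g^\pi\le C\iota^{5/2}(E_P[Z]+1/N)^{1/\kappa}.$$

Finally, after the $\tau_0$ unrecorded steps, the total-variation distance to stationarity is at most $(1-m/t)^{\lfloor\tau_0/m\rfloor}\le1/N$. Hence $E_P[Z]\le E[Z_l\mid\mathcal F_l]+1/N$. ∎

### D.4 Proof of Theorem 4.4

**Step 1: accepted targets are nearly achieved.** At most $|\mathcal X|$ episodes complete a batch. In any other episode, every recorded pair has an active batch $x$, and the new observation enters the next batch, which has size $2n_x$. Therefore
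$$\sum_lZ_l\le|\mathcal X|+2\sum_x\zeta_x .$$
Lemmas D.2 and D.3 and Jensen's inequality give
$$E\Big[\frac1K\sum_{l\text{ played}}(g-g^{\pi_l})_+\Big]\le C\iota^{5/2}\Big(\frac{SA\iota^4}K\Big)^{1/\kappa}.$$
If no test accepts, then $\widehat g=0$. Otherwise $(\widehat g,\widehat\pi)$ comes from the last accepted test. Sum the preceding bound over all tests, and use $K\ge cN/(t\iota^2)$ and $\kappa\ge2$. This gives
$$E(\widehat g-g^{\widehat\pi})_+\le C\iota^7(SAt/N)^{1/\kappa}.\tag{D.9}$$

**Step 2: feasible targets are accepted.** Let $V^*=h^*/H$. Apply (A.4) to each batch and each of the at most $S$ nontrivial level sets of $V^*$. With probability at least $1-2S|\mathcal X|N^{-5}\ge1-1/N$, we have $\overline\Gamma_{s,a}(V^*)\ge\Gamma_{s,a}(V^*)$ throughout a test.

On this event, $g\le g^*$ implies $\max_a\mathcal T_{s,a}V^*\ge V^*(s)$. By monotonicity, every update preserves $V\ge V^*\ge0$, so the test accepts.

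Thus, except with probability $C\iota/N$, the final right endpoint is at least $g^*$. The final interval has length at most $1/N$, so $E(g^*-\widehat g)_+\le C\iota/N$. Combining this with (D.9) and $g^{\widehat\pi}\le g^*$ proves the theorem. ∎

### D.5 Proof of Corollary 4.5

Define $f$ by $f(1)=f'(1)=0$ and $f''(x)=\max\{2/x,1\}$. Then $f\ge f_2$, and $f(x)=2(x\log x-x+1)$ on $[0,2]$.

Consider the KL ball of radius $\delta$ and the $f$-ball of radius $2\delta$ around a nominal row. Since $2\log2-1>1/3\ge\delta/\mathfrak p_\wedge$, all likelihood ratios in either ball are at most $2$. The two balls therefore coincide. Since $2\delta\le1/(8t)$, (4.1) shows that Theorem 4.4 applies with $k=\kappa=2$. ∎

## E Proof of Theorem 5.2

**Part (a).** Use Definition 5.1 with $S'\ge S/2$. Write $p=1/t$ and $w=1-p$.

**Step 1: many actions are misidentified.** Between two resets, the test states are reached with probability at most
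$$\rho:=\Big(\frac{w\alpha}{p+w\alpha}\Big)^I\frac\omega p .$$
The expected number of such cycles begun in $N$ steps is at most $1+3pN/2$. A visit to a test state lasts at most $t$ steps in expectation. Since $N\ge t$, any learner spends at most $6N\rho/S$ steps at $y_i$ in expectation. This also holds in the reference model in which all actions at $y_i$ reset with probability $p$.

Draw $\theta$ uniformly, and fix all coordinates except $\theta_i$. The KL divergence from $\mathrm{Ber}(p)$ to $\mathrm{Ber}((1+\Delta)p)$ is at most $4p\Delta^2$. Compare each value of $\theta_i$ with the reference model, using the chain rule and Pinsker's inequality. Averaging over $\theta_i$ gives
$$\Pr(\widehat\pi(y_i)=\theta_i)\le\frac1A+\sqrt{\frac{2p\Delta^2}A\cdot\frac{6N\rho}S}\le\frac12+\sqrt{\frac{12\rho\Delta^2}x}.$$
If $\rho\Delta^2\le x/192$, the expected fraction of test states with a wrong action is at least $1/4$.

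**Step 2: the cost of wrong actions.** Let $q(z)$ be the least probability that the adversary can assign to a binary outcome of nominal probability $z$. Joint convexity of the divergence makes $q$ convex, and $q(0)=0$. Hence
$$q((1+\Delta)p)\ge(1+\Delta)q(p),\qquad q(p)=1-w^{1/\kappa_0}\ge p/\kappa_0 .$$
The longest expected stay that the adversary can force under the correct action is $T=1/q((1+\Delta)p)$, and $2t/3\le T\le\kappa_0t$. Under a wrong action, it can force a stay of at least $(1+\Delta)T$.

Let $E_*$ be the infimum, over admissible corridor rows, of the expected time from $0$ to the test states. Symmetrizing the row of state $I$ over the test states preserves both admissibility and this time. We may therefore take the entry state to be uniform. By (A.1) and (A.2), the one-step entry probability is at most $2p+C\delta\le C/t$. Thus $E_*\ge ct$.

By Proposition 4.3 and the renewal–reward theorem, $1-g^*\le T/(T+E_*)$. A policy that is wrong on a fraction $\phi$ of the test states satisfies $1-g^\pi\ge T'/(T'+E_*)$, where $T'=(1+\phi\Delta)T$. Therefore
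$$g^*-g^\pi\ge\frac{\phi\Delta TE_*}{(T+E_*)(T'+E_*)}\ge\frac{c\,\phi\Delta t}{E_*}.$$
Together with Step 1, this gives
$$\rho\Delta^2\le x/192\quad\Longrightarrow\quad\mathcal R_N\ge c\,\Delta t/E_* .\tag{E.1}$$

**Step 3: the exponent $2$.** Take $I=0$, $\omega=p$ and $\Delta=\sqrt{x/192}$. Then $\rho=1$ and $E_*\le2t$, so (E.1) gives $\mathcal R_N\ge c\sqrt x$.

**Step 4: the exponent $k^*$.** Take $I=0$, $\omega=xp$ and $\Delta=1/14$. Then $\rho=x$, and the nominal entry probability is $z=wxp$. Put $z'=(M-1)^{1/k}z^{1/k^*}$. We have $z'\le1$, because $M\le2^{k-1}$ and $z\le1/2$.

If $z'>z$, the adversary can raise the entry probability to $z'$, since
$$(z')^kz^{1-k}+(1-z')^k(1-z)^{1-k}\le(M-1)+1 .$$
If $z'\le z$, it keeps the nominal row. In both cases $t/E_*\ge tz'\ge c(\delta t)^{1/k}x^{1/k^*}$, and (E.1) applies.

**Step 5: the exponent $\kappa_0$.** Take $\omega=p$ and $\Delta=1/14$. Put $\lambda=-\log w$ and $\Lambda=\log(e/x)$. Let $\alpha=\lambda\Lambda$ if $\lambda\Lambda\le1/2$, and let $\alpha=1$ otherwise.

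If each step avoids a reset with probability $e^{-y}$, one corridor stage is crossed before a reset with probability $e^{-F(y)}$, where
$$F(y)=\log\big(1+(e^y-1)/\alpha\big).$$
For either choice of $\alpha$, we have $1/(2\Lambda)\le F(\lambda)\le2$. Set $I=\lceil\Lambda/F(\lambda)\rceil\le3\Lambda^2$. Then $\rho\le x$ and $IF(\lambda)\le\Lambda+2$. The hypothesis $S\ge8\Lambda^2$ gives $S'\ge S/2$.

Let the adversary replace the reset probability in the corridor by $q(p)=1-e^{-\lambda/\kappa_0}$, leaving the conditional moves unchanged. This is admissible by data processing.

If $\alpha=1$, then $F$ is linear. Otherwise $F'(0)=1/\alpha$ and $-1/\alpha^2\le F''\le0$, so
$$F(\lambda/\kappa_0)\le\frac{\lambda}{\alpha\kappa_0}\le\frac1{\kappa_0}\Big(F(\lambda)+\frac1{2\Lambda^2}\Big).$$
In both cases $IF(\lambda/\kappa_0)\le(\Lambda+4)/\kappa_0$.

An attempt from state $0$ thus reaches $I$ with probability at least $e^{-5}x^{1/\kappa_0}$. From there it enters a test state before the next reset with probability at least $1/3$. Each attempt lasts at most $1/q(p)\le\kappa_0t$ steps in expectation. Hence $E_*\le Ct\,x^{-1/\kappa_0}$, and (E.1) gives $\mathcal R_N\ge c\,x^{1/\kappa_0}$.

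**Part (b).** The initial state $0$ has reward $1$. It moves to a state $y$ of reward $0$ with probability $\omega\in(0,1/2]$, and otherwise stays. At $y$, a hidden action $\theta\in\{1,2\}$ returns to $0$ surely. Every other action returns with probability $1/t$ and otherwise stays. Any additional states move to $0$. Assumption 1 holds.

The correct action has robust gain at least $1/2$. Since $\delta\ge\delta_c$, the adversary can make $y$ absorbing under any other action, which gives gain $0$.

The learner reaches $y$ with probability at most $N\omega$, and until then its observations do not depend on $\theta$. For uniform $\theta$, its risk is therefore at least $(1-N\omega)/4$. Letting $\omega\downarrow0$ completes the proof. ∎
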